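# On the Smallest Class Radius of Generative Models with Convex Latent Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Manoj (2018) showed that a generative model with a large *class radius* has low diversity. We prove converses for a Gaussian latent space divided into $K$ convex classes. If the classes come from a linear classifier, or the latent space is a plane, then a random latent vector is at distance at least $t$ from all other classes with probability at least $2\Phi(-(K-1)t)$. For every $K$ and $t$, parallel slabs attain this bound. For arbitrary convex classes it holds up to an additive error that tends to zero with $K$, uniformly in the dimension. Finally, if the classes are convex and each has probability $o(1/\log^2K)$, then the class radius is at least $\sqrt{\pi/8}-o(1)$ times the collision probability, and this constant is optimal.

## 1 Introduction

A generator followed by a classifier divides the latent space into classes. The class radius is the expected distance from a random latent vector to the nearest class other than its own. Building on Fawzi et al. (2018), Manoj (2018) bounded it from above in terms of the collision probability of the generated labels. He proposed it as a test of diversity and noted that the test works in only one direction.

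Without a further assumption there is no other direction, since a few classes interleaved in thin stripes have an arbitrarily small class radius. Convexity is a natural way to exclude this. Issenhuth et al. (2023) report evidence that the latent classes of trained GANs tend towards convexity and linear separability.

We ask how small the class radius of $K$ convex classes can be. The difficulty is that the classes may meet along $\binom K2$ different hyperplanes. We show that **for linear classes, and for convex classes in the plane, no arrangement puts more probability within distance $t$ of the boundary than $K-1$ parallel hyperplanes can**. The same holds asymptotically for all convex classes. We then bound the class radius from below by the collision probability, with the best constant, under a mild balance assumption.

Section 2 fixes terminology, Section 3 states the results, and Section 4 discusses open questions and earlier work. The proofs are in the appendices.

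## 2 Notation and Terms

We write $\nu$ for the standard Gaussian measure on $\mathbb R^d$ and $\varphi_d$ for its density. The univariate density and distribution function are $\varphi$ and $\Phi$. All constants in $O(\cdot)$ are absolute.

**Definition 2.1** (Convex and Linear Classes). *Given a deterministic generator $g$ on $\mathbb R^d$ and a classifier $c$ with $K\ge2$ labels, let $C_i$ be the closure of $\{x: c(g(x))=i\}$. The classes are* convex *if the $C_i$ are convex, cover $\mathbb R^d$, and have nonempty, pairwise disjoint interiors. They are* linear *if, in addition, $C_i=\{x:\ell_i(x)=\max_j\ell_j(x)\}$ for some affine functions $\ell_1,\dots,\ell_K$.*

**Definition 2.2** (Class Radius). *For $x\in C_i$, let $r(x)$ be the distance from $x$ to $\bigcup_{j\ne i}C_j$. The* class radius *is $\mathbb E[r(z)]$, where $z\sim\nu$.*

A convex class is the intersection of $K-1$ half-spaces separating it from the other classes. It can therefore be written as
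$$C_i=\{h\ge0\},\qquad h=\min_{j\le m}h_j,\qquad h_j(x)=b_j-\langle u_j,x\rangle,\qquad \|u_j\|=1,\tag{2.1}$$
with $m<K$. On $C_i$ we have $r=h$.

**Example 2.1** (Slabs). *Cut $\mathbb R^d$ along the hyperplanes $x_1=(2j-K)t$, for $j=1,\dots,K-1$. This gives $K$ linear classes. Up to a null set, $r(x)\ge t$ exactly when $|x_1|\ge(K-1)t$.*

## 3 Theory: For Convex Classes, a Low Class Radius Requires Diversity

**Notation and Problem Setting** Let $p_i=\nu(C_i)$. The collision probability is $\|p\|_2^2$, and the collision entropy is $H_2=-\log\|p\|_2^2$. For $\|p\|_\infty\le1/5$, Manoj (2018) proves
$$\mathbb E[r(z)]\le\frac{\log(4\pi H_2)}{\sqrt{2H_2}}.\tag{3.1}$$

**Assumptions** The classes are convex throughout. Our first two theorems place no condition on $p$.

**Theorem 3.1.** *Suppose that the classes are linear, or that they are convex and $d\le2$. Then for all $t>0$,*
$$\mathbb P[r(z)\ge t]\ \ge\ \mathbb P\big[|z_1|\ge(K-1)t\big]=2\Phi(-(K-1)t).$$
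*The first inequality also holds for any prior whose density is a nonincreasing function of $\|z\|$. Example 2.1 attains equality.*

*Proof.* See Theorem B.1. □

**Theorem 3.2.** *For $K$ convex classes in any dimension and all $t>0$,*
$$\mathbb P[r(z)\ge t]\ \ge\ 2\Phi(-(K-1)t)-O\big(K^{-1/5}\log^{3/2}K\big).$$

*Proof.* See Theorem B.2. □

**Corollary 3.3.** *For linear classes, and for convex classes with $d\le2$,*
$$\operatorname{median}r(z)\ge\frac{\Phi^{-1}(3/4)}{K-1},\qquad \mathbb E[r(z)]\ge\frac{\sqrt{2/\pi}}{K-1}.$$
*The first bound is attained for every $K$. For arbitrary convex classes, both bounds hold up to a factor $1-o(1)$ as $K\to\infty$, uniformly in $d$.*

*Proof.* The median bounds follow by solving $2\Phi(-(K-1)t)=1/2$. For the mean, integrate Theorem 3.1 over $t>0$, or Theorem 3.2 over $0<t<\sqrt{\log K}/(K-1)$. □

We next replace the number of classes by the measure of diversity used in (3.1).

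**Theorem 3.4.** *For $K$ convex classes in any dimension,*
$$\mathbb E[r(z)]\ \ge\ \Big(\sqrt{\pi/8}-O\big(\|p\|_\infty^{1/4}\sqrt{\log K}\big)\Big)\,\|p\|_2^2 .$$
*In particular, the coefficient is $\sqrt{\pi/8}-o(1)$ when $\|p\|_\infty=o(1/\log^2K)$.*

*Proof.* See Theorem B.3. □

The constant cannot be improved. The assumption $\|p\|_\infty=o(1)$ made by Manoj (2018) is also too weak to give any positive constant.

**Theorem 3.5.** *There are sequences of convex partitions with $K\to\infty$ such that, respectively:*

1. *$\|p\|_\infty=O(K^{-1/4})$ and $\mathbb E[r(z)]/\|p\|_2^2\to\sqrt{\pi/8}$;*
2. *$\|p\|_\infty=1/\sqrt{\log K}$ and $\mathbb E[r(z)]/\|p\|_2^2\to0$.*

*Proof.* See Theorem B.4. □

### 3.1 Towards a Two-Sided Test of Model Diversity

The experiment in Manoj (2018) compares the class radius with the number of modes that a GAN captures. For linear or planar convex classes, Corollary 3.3 turns a small class radius into a guarantee:
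$$K\ge1+\frac{\sqrt{2/\pi}}{\mathbb E[r(z)]}.$$
For convex classes with $\|p\|_\infty=o(1/\log^2K)$, Theorem 3.4 and (3.1) give
$$\big(\sqrt{\pi/8}-o(1)\big)e^{-H_2}\ \le\ \mathbb E[r(z)]\ \le\ \frac{\log(4\pi H_2)}{\sqrt{2H_2}}.$$
The exponential gap between the two sides is unavoidable. Theorem 3.5 attains the left side. On the other hand, the linear classes $\arg\max_iz_i$ in $\mathbb R^K$ have $H_2=\log K$, and $\sqrt2\,r(z)$ is the gap between the two largest coordinates, which has order $1/\sqrt{\log K}$.

### 3.2 Connection to Adversarial Robustness

Fawzi et al. (2018) limit how robust a classifier on Gaussian inputs can be. Theorem 3.1 determines how fragile a linear one can be. Over all $K$-class linear classifiers in any dimension, the largest fraction of inputs whose label can be changed by a perturbation of norm less than $t$ is exactly $1-2\Phi(-(K-1)t)$.

## 4 Conclusion

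We proved lower bounds on the class radius of convex latent classes. Parallel slabs minimize $\mathbb P[r(z)\ge t]$ exactly in the linear and planar cases, and asymptotically in general. Under a balance assumption, they also give the best constant relating the class radius to the collision probability.

**Future Work** We leave three questions open.

- Can the error term in Theorem 3.2 be removed when $d\ge3$?
- What is the asymptotic minimum of $K\,\mathbb E[r(z)]$? It is at least $\sqrt{2/\pi}$ by Corollary 3.3. Optimally spaced slabs give $\frac14(\int\sqrt\varphi)^2=\sqrt{\pi/2}$ (Graf & Luschgy, 2000, Theorem 6.2).
- Where between $\log^{-2}K$ and $\log^{-1/2}K$ is the threshold on $\|p\|_\infty$ for Theorem 3.4?

**Related Work** Kadets (2005), extending the ball case of the plank theorem of Bang (1951), proved that convex sets covering a unit ball have inradii summing to at least one. Akopyan & Karasev (2012) proved a version for general convex bodies in the two settings of Theorem 3.1. These theorems produce one point far from the boundary, whereas we bound the measure of all such points.

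The closest work is Bakaev & Polyanskii (2026). They answered a question of K. Bezdek by showing that planks of given total width cover no more of a ball than one central plank does. Applied to all separating hyperplanes, their theorem gives the bound of Theorem 3.1 with $\binom K2$ in place of $K-1$. The other available tool is Nazarov's inequality. Applied to each class, it gives $\mathbb E[r(z)]\ge\|p\|_2^2/(2\sqrt{2\log K}+4)$. Theorem 3.4 removes the logarithm and identifies the constant. For perimeters in the plane, an analogous bound with the factor $K-1$ is due to Pinchasi (2017).

Several of our ingredients are borrowed. Lemma B.1 is a form of Bang's lemma, and Balitskiy (2021) gives a related generalization. For planks, Lemmas B.1 and B.2(a) amount to the Bakaev–Polyanskii theorem, and we claim no novelty for that argument. Lemmas B.3 and B.4 use Kruskal's spanning tree and Maxwell's lifting of a balanced planar graph. Lemma B.5 applies Nazarov's normal-cone argument to faces of codimension two, and derivative bounds of this kind for boxes go back to Bentkus (1990). The new steps are the constructions in Lemmas B.3 and B.4 and the dichotomy in Lemma B.5.

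## A Background

Besides the Brunn–Minkowski inequality, our proofs use two published results.

**Fact A.1** (Nazarov, 2003; Chernozhukov et al., 2017, Theorem 1). *If $f_1,\dots,f_m$ are affine functions with $\|\nabla f_j\|\ge\sigma>0$, then*
$$\nu\{0\le\min_jf_j<t\}\le \frac t\sigma\big(\sqrt{2\log m}+2\big).$$

**Fact A.2** (Borisenko & Drach, 2014). *An intersection of unit disks with nonempty interior and perimeter $L$ has area at least $L/2-\sin(L/2)$.*

We put $\Lambda=4\sqrt{\log K}$. For $K\ge2$, we have $\sqrt{2\log K}+2\le\Lambda$ and $e^{-\Lambda^2/2}=K^{-8}$.

## B Proofs

We construct a convex function that bends sharply along the class boundaries but has a small set of gradients. Such a function forces a large set of points to stay away from the boundaries.

### B.1 Lemmas

A *potential* is a maximum of finitely many affine functions. A potential $F$ *repels* a point $y$ if there are a unit vector $u$ and real numbers $\lambda$, $\delta\ge0$ and $\kappa>2\delta$ such that
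$$F(y+su)\ge F(y)+\lambda s+\kappa(s-\delta)_+\qquad\text{for all }s\in\mathbb R.\tag{B.1}$$
Convex functions have supporting lines, so adding another potential to $F$ preserves this property.

**Lemma B.1.** *Let $F$ be a potential whose gradients lie in a compact set $V$. Let $U$ be a Borel set containing every point that $F$ does not repel. Then for every upper semicontinuous $f\ge0$,*
$$\int_Uf\ \ge\ \int_{\mathbb R^d}\inf_{v\in V}f(x+v)\,dx.$$

*Proof.* Given $x$, let $y$ maximize $F(y)-\|y-x\|^2/2$. Then for all $w$,
$$F(y+w)\le F(y)+\langle y-x,w\rangle+\|w\|^2/2.$$
The only subgradient at $y$ is therefore $y-x$, so $x=y-\nabla F(y)$.

Suppose (B.1) held at $y$. Letting $s\to0$ from both sides gives $\lambda=\langle y-x,u\rangle$. Taking $s=\kappa$ then gives $\kappa(\kappa-\delta)\le\kappa^2/2$, which contradicts $\kappa>2\delta$. Hence $y\in U$.

Let $v_1,\dots,v_N$ be the values of $\nabla F$, and let $U_k=U\cap\{\nabla F=v_k\}$. These sets are disjoint, and we have shown that their translates $U_k-v_k$ cover $\mathbb R^d$. Thus
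$$\int_Uf\ \ge\ \sum_k\int_{U_k-v_k}f(x+v_k)\,dx\ \ge\ \int\inf_{v\in V}f(x+v)\,dx.\qquad\square$$

Write $B\ominus V=\{x:x+V\subseteq B\}$.

**Lemma B.2.** *Let $B$ be a closed ball centered at the origin, and let $T>0$. The inequality*
$$\operatorname{vol}(B\ominus V)\ge\operatorname{vol}\big(B\cap\{|x_1|\ge T\}\big)$$
*holds in each of the following cases:*

*(a) $V$ is a translate of $\frac Tn\sum_{k=1}^n[-u_k,u_k]$, where the $u_k$ are unit vectors;*

*(b) $d=2$ and $V$ is a convex polygon or segment of perimeter at most $4T$, a segment being counted twice.*

*Proof.* By scaling, assume $B$ has radius $1$. We may assume $T<1$.

(a) Translating $V$ does not change the volume, so take $V$ centered. Let $L_k=B\ominus[-Tu_k,Tu_k]$. Translating its halves $\{\pm\langle x,u_k\rangle\ge0\}$ by $\pm Tu_k$ gives the two caps $B\cap\{|\langle x,u_k\rangle|\ge T\}$. Each $L_k$ therefore has the volume on the right side. Convexity of $B$ gives $\frac1n\sum_kL_k\subseteq B\ominus V$, and Brunn–Minkowski finishes the proof.

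(b) The set $V$ lies in the disk of radius $T$ centered at the midpoint of two points that bisect its perimeter. Hence $D=B\ominus V$ has nonempty interior. It is the intersection of the disks $B-v$ over the vertices $v$ of $V$. Let its boundary arcs have centers $-v_1,\dots,-v_n$, in cyclic order.

If $w$ is the outer unit normal at a point of the $k$th arc, then $\|w-v_k+v\|\le1$ for all $v\in V$. This gives $\langle w,v-v_k\rangle\le0$, so $w$ is an outer normal of $V$ at $v_k$. The $v_k$ thus go once around $\partial V$ in order. The lengths $s_k=\|v_{k+1}-v_k\|$ satisfy $\sum_ks_k\le4T$ and $s_k\le2T$.

The exterior angle of $D$ between consecutive arcs is $2\arcsin(s_k/2)$. By convexity of $\arcsin$, this is at most $(s_k/T)\arcsin T$. The arc lengths and exterior angles sum to $2\pi$, so $D$ has perimeter at least $2\pi-4\arcsin T=4\arccos T$. Fact A.2 gives
$$\operatorname{vol}(D)\ge2\arccos T-\sin(2\arccos T),$$
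which is the area of the two caps. □

**Lemma B.3.** *For linear classes and $t>0$, there is a potential that repels every $y$ with $r(y)<t$ and whose gradients lie in a translate of $t\sum_{l=1}^{K-1}[-u_l,u_l]$, where the $u_l$ are unit vectors.*

*Proof.* The slopes $a_i=\nabla\ell_i$ are distinct. Go through the pairs $\{i,j\}$ in increasing order of $\|a_i-a_j\|$, and keep a pair whenever it joins two components of the graph formed so far. This gives a spanning tree with edges $e_1,\dots,e_{K-1}$, lengths $\tau_1\le\dots\le\tau_{K-1}$ and unit directions $u_1,\dots,u_{K-1}$.

Set $\tau_K=\infty$. Let $\mathcal P_k$ be the partition of $[K]$ into the components formed by $e_1,\dots,e_k$. Define
$$F=2t\sum_{k=1}^{K-1}\Big(\frac1{\tau_k}-\frac1{\tau_{k+1}}\Big)\sum_{S\in\mathcal P_k}\max_{i\in S}\ell_i .$$

*Gradients.* Root a component $S$ at $i_0$ and orient its edges away from the root. For $i\in S$, the vector $a_i-a_{i_0}$ is the sum of a subset of the edge vectors. The gradients of $\max_{i\in S}\ell_i$ therefore lie in a translate of $\sum_{e_l\subseteq S}\frac{\tau_l}2[-u_l,u_l]$. The edge $e_l$ occurs once for each $k\ge l$, so its coefficients add up to $2t/\tau_l$. It contributes $t[-u_l,u_l]$ in total.

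*Repulsion.* Let $y\in C_i$ with $\delta=r(y)<t$. Choose $j$ such that $\ell_i(y)-\ell_j(y)=\delta\|a_i-a_j\|$, and put $u=(a_j-a_i)/\|a_j-a_i\|$. If $S$ contains both $i$ and $j$, then
$$\max_{n\in S}\ell_n(y+su)\ge\ell_i(y+su)+\|a_i-a_j\|(s-\delta)_+,$$
with equality at $s=0$.

Let $l$ be the first index for which $i$ and $j$ share a component of $\mathcal P_l$. The greedy rule gives $\tau_l\le\|a_i-a_j\|$. Sum the last display over $k\ge l$, and use supporting lines for all other terms of $F$. This gives (B.1) with
$$\kappa=2t\|a_i-a_j\|/\tau_l\ge2t>2\delta.\qquad\square$$

**Lemma B.4.** *For convex classes in $\mathbb R^2$ and $t>0$, there is a potential that repels every $y$ with $r(y)<t$ and whose gradients have a convex hull of perimeter at most $4(K-1)t$.*

*Proof.* The class boundaries form a plane graph with $K$ faces. Suppose it has $n$ vertices, of degrees $k_v\ge3$, as well as $E$ edges and $E_\infty$ unbounded ends. After adding a vertex at infinity, Euler's formula gives $E\le n+K-1$. Hence
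$$\sum_v(k_v-2)+E_\infty=2E-2n\le2(K-1).\tag{B.2}$$

Let $e_1,\dots,e_k$ be the outgoing unit directions at a vertex. Consecutive angles are at most $\pi$, so some convex combination $\sum_j\lambda_je_j$ vanishes. The triangle inequality forces $\lambda_j\le1/2$ for all $j$. Therefore
$$\Big\|\sum_je_j\Big\|=\Big\|\sum_j(1-2\lambda_j)e_j\Big\|\le k-2.$$

Give each edge weight $2t$. At each vertex with $\sum_je_j\ne0$, add a ray in direction $-\sum_je_j$ with weight $2t\|\sum_je_j\|$. Weights add where edges overlap. In the resulting graph, the weighted outgoing directions sum to zero at every vertex, including the new crossings. By (B.2), its unbounded ends have total weight at most $4(K-1)t$.

Assign a vector to each face so that crossing an edge of weight $\omega$, in the direction of its unit normal $u$, adds $\omega u$. Balance at the vertices makes this consistent. The jumps are normal to the edges, so these vectors are the gradients of a continuous piecewise affine function $F$. Its slope is nondecreasing along generic lines, so $F$ is convex.

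If $r(y)=\delta<t$, then $y+\delta u$ lies on a closed edge of the original graph for some unit normal $u$ to that edge. The slope of $s\mapsto F(y+su)$ jumps by at least $2t$ at $s=\delta$. This gives (B.1).

Finally, the convex hull of the gradients has support function $\theta\mapsto\lim_{s\to\infty}F(s\theta)/s$. It is therefore the convex hull of the gradients met along a large circle. These form a closed polygonal path whose length is the total weight of the unbounded ends. The perimeter of the hull is at most this length. □

For general convex classes we need a different idea. We show that a class of small probability has almost all of its boundary layer along nearly parallel facets. For a set of indices $J$ in (2.1), write $h_J=\min_{j\in J}h_j$, with $h_\emptyset=+\infty$.

**Lemma B.5.** *Let $C=\{h\ge0\}$ be as in (2.1), with $\nu(C)\le q$ for some $q\in(0,1]$. Put $\eta=q^{1/4}\sqrt{\log K}$. There are a unit vector $u$ and a set $J\subseteq[m]$ such that:*

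1. *for $j\in J$, the component $u_j^\perp$ of $u_j$ orthogonal to $u$ has norm at most $\eta$;*
2. *for $0<t\le\sqrt q$,*
$$\nu\big(\{0\le h<t\}\setminus\{0\le h_J<t\}\big)\le O(\eta t)+K^{-8}.$$

*Proof.* Put $\alpha=\sqrt q$, so that $\alpha\Lambda^2=16\eta^2$.

**Case 1: some pair $j\ne k$ has $\|u_j+u_k\|\le\alpha$ and $b_j+b_k\le5\alpha\Lambda$.** Take $u=u_j$ and $J=\{i:\|u_i^\perp\|\le\eta\}$. The event $\langle u_j+u_k,z\rangle<-\alpha\Lambda$ has probability at most $K^{-8}$. Outside this event, every point of $C$ satisfies
$$0\le h_j\le h_j+h_k\le6\alpha\Lambda.$$
This confines $\langle u,z\rangle$ to an interval of length $6\alpha\Lambda$.

Every point of the set difference in item 2 satisfies $0\le h_{[m]\setminus J}<t$. Conditionally on $\langle u,z\rangle$, Fact A.1 bounds the probability of this by $t\Lambda/\eta$. The set difference thus has measure at most $6\alpha\Lambda^2t/\eta+K^{-8}=96\eta t+K^{-8}$.

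**Case 2: there is no such pair.** Take $J=\emptyset$ and any $u$. Let $G(\tau)=\nu\{h\ge\tau\}$. We must show that $G(0)-G(t)=O(\eta t)$.

Replace $u_j$ by $(\sqrt{1-\epsilon^2}\,u_j,\epsilon e_j)\in\mathbb R^{d+m}$, where the $e_j$ are the standard basis of $\mathbb R^m$. The hypothesis of Case 2 persists for small $\epsilon$, and $G$ converges pointwise as $\epsilon\to0$. We may therefore assume that the $u_j$ are linearly independent and that $G(0)\le2q$. The function $G$ is then smooth. We keep writing $d$ for the dimension.

Fix $\tau\in[0,2\alpha]$. Let $S_j$ be the integral of $\varphi_d$ over the facet of $\{h\ge\tau\}$ on which $h_j=\tau$. Let $S_{jk}$ be its integral over the ridge on which $h_j=h_k=\tau$. Let $\theta_{jk}$ be the angle between $u_j$ and $u_k$.

We have $G'=-\sum_jS_j$. Moreover, $S_j$ equals $\varphi(b_j-\tau)$ times the Gaussian measure of a polyhedron in the hyperplane orthogonal to $u_j$. As $\tau$ grows, the $k$th facet of that polyhedron moves inwards at speed $(1-\cos\theta_{jk})/\sin\theta_{jk}=\tan(\theta_{jk}/2)$. Hence
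$$G''=\sum_j(\tau-b_j)S_j+2\sum_{j<k}\tan(\theta_{jk}/2)\,S_{jk}.\tag{B.3}$$

Fact A.1 gives $\sum_jS_j\le\Lambda$, and we also have $S_j\le\varphi(b_j-\tau)$. Splitting according to whether $|\tau-b_j|\le\Lambda$ shows that the first sum is $O(\Lambda^2)$.

For a term of the second sum, put $\sigma=\|u_j+u_k\|=2\cos(\theta_{jk}/2)$. Let $\rho$ be the distance from the origin to the affine hull of the ridge. Then
$$\tan(\theta_{jk}/2)\le\theta_{jk}/\sigma,\qquad S_{jk}\le e^{-\rho^2/2}.$$
There are three kinds of terms.

- **$\sigma\le\alpha$.** On the affine hull of the ridge, $\langle u_j+u_k,x\rangle=b_j+b_k-2\tau\ge\alpha\Lambda$. Thus $\rho\ge\Lambda y$, where $y=\alpha/\sigma\ge1$. The term is at most $\frac\pi\alpha\, y\,e^{-\Lambda^2y^2/2}\le\frac\pi\alpha K^{-8}$.
- **$\sigma>\alpha$ and $\rho>\Lambda$.** The term is again at most $\frac\pi\alpha K^{-8}$.
- **$\sigma>\alpha$ and $\rho\le\Lambda$.** Consider the points $x+v$, where $x$ is in the relative interior of the ridge and $v$ is a nonnegative combination of $u_j,u_k$ with $\|v\|\le1/\Lambda$. Since $|\langle x,v\rangle|\le\rho\|v\|\le1$, we have $\varphi_d(x+v)\ge e^{-2}\varphi_d(x)$. These points therefore have measure at least $e^{-2}S_{jk}\theta_{jk}/(2\Lambda^2)$. The nearest point of $\{h\ge\tau\}$ to $x+v$ is $x$, so different ridges give disjoint sets. All terms of this kind thus sum to at most $2e^2\Lambda^2/\alpha$.

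It follows that $G''\le O(\Lambda^2/\alpha)$ on $[0,2\alpha]$. Let $\tau\in[0,\alpha]$ and $s=\sqrt{q\alpha}/\Lambda\le\alpha$. Taylor's theorem gives
$$0\le G(\tau+s)\le2q+sG'(\tau)+O(s^2\Lambda^2/\alpha).$$
Hence $-G'(\tau)=O(\Lambda\sqrt{q/\alpha})=O(\eta)$. Integrating over $[0,t]$ completes the proof. □

### B.2 Theorems

**Theorem B.1** (Restatement of Theorem 3.1). *For linear classes, or convex classes with $d\le2$, and any prior with a radially nonincreasing density, $\mathbb P[r(z)\ge t]\ge\mathbb P[|z_1|\ge(K-1)t]$.*

*Proof.* Convex classes on the line are linear, so Lemma B.3 or Lemma B.4 supplies a potential and a set $V$ containing its gradients. Let $B$ be a centered closed ball. Apply Lemma B.1 with $U=\{r\ge t\}$ and $f=\mathbf 1_B$, and then Lemma B.2 with $T=(K-1)t$:
$$\operatorname{vol}(B\cap\{r\ge t\})\ge\operatorname{vol}(B\ominus V)\ge\operatorname{vol}\big(B\cap\{|x_1|\ge(K-1)t\}\big).$$
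The prior is a mixture of uniform distributions on such balls, so the result follows. □

**Theorem B.2** (Restatement of Theorem 3.2). *For convex classes, $\mathbb P[r(z)\ge t]\ge2\Phi(-(K-1)t)-O(K^{-1/5}\log^{3/2}K)$.*

*Proof.* We may assume that $K$ is large. If $(K-1)t\ge\sqrt{\log K}$, then $2\Phi(-(K-1)t)\le K^{-1/2}$ and there is nothing to prove. We may therefore assume $T:=Kt\le2\sqrt{\log K}$. Put $q=K^{-4/5}$ and $\eta=K^{-1/5}\sqrt{\log K}\le1$. Note that $t\le\sqrt q$.

At most $1/q$ classes have $p_i>q$. By Fact A.1, they contribute at most $t\Lambda/q=4T\eta$ to $\mathbb P[r(z)<t]$. For these classes set $J_i=\emptyset$ and let $u^{(i)}$ be any unit vector. For every other class, take $u^{(i)}$ and $J_i$ from Lemma B.5.

Write $H_i$ for the function $h_{J_i}$ of class $i$. Let $U$ be the complement of $\bigcup_i\{0<H_i<t\}$. Summing over the classes gives
$$\mathbb P[r(z)\ge t]\ge\nu(U)-O(T\eta)-K^{-7}.\tag{B.4}$$

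Consider the potential
$$F=t\sum_i(t/2-H_i)_+.$$
Suppose that $0<H_i(y)<t$, and let $h_j$ attain the minimum defining $H_i(y)$. The $i$th term of $F$ is at least $t(t/2-h_j)_+$, with equality at $y$. This minorant has a slope jump of $t$ across a hyperplane at distance less than $t/2$ from $y$. Hence $F$ repels every point outside $U$.

The gradient of the $i$th term is $0$ or $tu_j$ for some $j\in J_i$. All gradients of $F$ therefore lie in $Z+W$, where
$$Z=t\sum_{i=1}^K[-u^{(i)},u^{(i)}]$$
and $W$ is the convex hull of $0$ and the vectors $Tu_j^\perp$, over all $i$ and $j\in J_i$. Thus $W$ is the convex hull of at most $K^2$ points of norm at most $T\eta$.

Let $f_0(x)=\min_{v\in Z}\varphi_d(x+v)$, so that $f_0\le\varphi_d$. Writing $\varphi_d$ as a mixture of indicators of balls and applying Lemma B.2(a) gives $\int f_0\ge2\Phi(-T)$. Define
$$\xi(x)=\max_{w\in W}\langle x,w\rangle+2T^2\eta\ \ge0.$$
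For $v\in Z$ and $w\in W$,
$$\varphi_d(x+v+w)=\varphi_d(x+v)\,e^{-\langle x+v,w\rangle-\|w\|^2/2}\ge f_0(x)e^{-\xi(x)}\ge f_0(x)-\xi(x)\varphi_d(x).$$
The usual bound for Gaussian maxima gives $\mathbb E[\xi(z)]\le2T\eta\sqrt{\log K}+2T^2\eta=O(\eta\log K)$. By Lemma B.1,
$$\nu(U)\ge2\Phi(-T)-O(\eta\log K).$$
Insert this in (B.4). Replacing $T$ by $(K-1)t$ changes the bound by at most $t$, which the error term absorbs. □

**Theorem B.3** (Restatement of Theorem 3.4). *For convex classes, $\mathbb E[r(z)]\ge(\sqrt{\pi/8}-O(\eta))\|p\|_2^2$, where $\eta=\|p\|_\infty^{1/4}\sqrt{\log K}$.*

*Proof.* We may assume $\eta\le1/2$. Apply Lemma B.5 to $C_i$ with $q=\|p\|_\infty$. If $J\ne\emptyset$, then along each line parallel to $u$ the function $h_J$ is concave, with slopes of absolute value at least $\sqrt{1-\eta^2}$. Such a line meets $\{0\le h_J<t\}$ in a set of length at most $2t/\sqrt{1-\eta^2}$. Consequently, for $t\le\sqrt q$,
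$$\mathbb P[z\in C_i,\ r(z)<t]\le\beta t+K^{-8},$$
where $\beta=2\varphi(0)+A\eta$ for an absolute constant $A>0$.

The assumption $\eta\le1/2$ gives $\sqrt q\le1/(4\log2)<\beta$, so $p_i/\beta\le\sqrt q$. Therefore
$$\mathbb E[r(z)]\ge\sum_i\int_0^{p_i/\beta}(p_i-\beta t-K^{-8})\,dt=\frac{\|p\|_2^2-2K^{-8}}{2\beta}.$$
Both $\|p\|_2^2$ and $q$ are at least $1/K$, so $K^{-8}=O(\eta)\|p\|_2^2$. Finally, $1/(4\varphi(0))=\sqrt{\pi/8}$. □

**Theorem B.4** (Restatement of Theorem 3.5). *For convex classes, the ratio $\mathbb E[r(z)]/\|p\|_2^2$ can tend to $\sqrt{\pi/8}$ with $\|p\|_\infty=O(K^{-1/4})$, and it can tend to $0$ with $\|p\|_\infty=1/\sqrt{\log K}$.*

*Proof.* For the first claim, take $d=1$, $a=K^{-1/4}$ and $L=2\sqrt{\log K}$. Use the class $[-a,a]$, the two half-lines outside $[-L,L]$, and $K-3$ intervals of length $O(L/K)$ filling the rest.

The central class has probability $(2+o(1))\varphi(0)a$, and it contributes $(1+o(1))\varphi(0)a^2$ to $\mathbb E[r(z)]$. The other classes contribute $O(L/K)=o(a^2)$ to both $\mathbb E[r(z)]$ and $\|p\|_2^2$. The ratio therefore tends to $1/(4\varphi(0))=\sqrt{\pi/8}$.

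For the second claim, take $d=m$, $K=m^2+1$ and $q=1/\sqrt{\log K}$. Choose $a$ with $\Phi(a)^m=q$, so that $a\sim\sqrt{2\log m}$. One class is $C_0=(-\infty,a]^m$. Divide the rest of the space into the convex sets
$$D_j=\{x: x_j\ge a,\ x_k\le a\text{ for }k<j\},\qquad j=1,\dots,m.$$
Cut each $D_j$ into $m$ classes along the hyperplanes $x_j=a+k/\sqrt m$, for $1\le k<m$. Since $\nu(D_j)\le1-\Phi(a)\le\log(1/q)/m$, we have $\|p\|_\infty=q$ for large $m$.

On $D_j$ we have $r(x)\le m^{-1/2}+(x_j-a-\sqrt m)_+$. These sets thus contribute $O(m^{-1/2})$ to the class radius in total. By log-concavity of $\Phi$, the class $C_0$ contributes
$$\int_0^\infty\Phi(a-t)^m\,dt\le\frac{q\,\Phi(a)}{m\varphi(a)}\le\frac q{a\log(1/q)}.$$
The last step uses $-\log\Phi(a)\le(1-\Phi(a))/\Phi(a)\le\varphi(a)/(a\Phi(a))$. Hence $\mathbb E[r(z)]=O(q^2/\log\log K)$, while $\|p\|_2^2\ge q^2$. □
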